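\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\Ltwo}{\mathbb{L}^2}
\newcommand{\SL}{\mathbf{SL}}
\newcommand{\GL}{\mathbf{GL}}
\newcommand{\gothsl}{\mathfrak{sl}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Iref}{\mathring{I}}
\newcommand{\tD}{\mathrm{D}}
\newcommand{\ddt}{\frac{d}{dt}}
\DeclareMathOperator{\tr}{tr}

\title{A First-Order Proof of Local Exponential Stability for\\
Intensity-Based Homography Estimation on $\SL(3)$}
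\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Bouazza, van Goor, Mahony and Hamel on homography estimation from image intensities.
The theorem states that, for exact measurements and a non-degenerate reference image, their gradient observer on $\SL(3)$ satisfies a dissipation identity for the photometric cost and has locally exponentially stable error dynamics.
Both conclusions are obtained from a single formula for the inner product of the correction with a test matrix.
No Hessian, invariance principle or coordinate chart is needed, and the image is required to have one square-integrable derivative on the sphere instead of two.
The argument also proves stability when the warped image and its gradient are padded with zeros, although the dissipation identity can then fail.
\end{abstract}

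\section{Introduction}

Two views of a planar scene are related by a \emph{homography}, which can be represented by an element of the special linear group $\SL(3)$.
Direct methods, in the tradition of \citet{lucas1981}, recover such a transformation by warping one image until its intensities match those of the other.
When the camera moves with known velocity, the alignment can be carried out continuously by an observer, and one must then show that the estimation error converges.

Nonlinear observers on $\SL(3)$ were first driven by precomputed homographies or matched features \citep{mahony2012,hamel2011,hua2019}.
For general Lie groups, \citet{lageman2010} showed that an invariant cost leads to gradient error dynamics, and deduced convergence for smooth Morse--Bott costs.
An observer driven by raw intensities was proposed by \citet{bouazza2023}, with a local asymptotic convergence result.
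More recently, \citet[Theorem~1]{bouazza2026} established local exponential stability for non-degenerate images in the Sobolev space $W^{2,2}(\Sph)$.
Their proof is the closest earlier work, and the only proof of that theorem known to us.
It shows that warping preserves $W^{2,2}(\Sph)$, computes the Hessian of the cost, selects a compact sub-level set with a single critical point, and applies LaSalle's principle.
It then passes to normal coordinates, obtains the linearised dynamics from a second-order expansion of the cost, and analyses them with a second Lyapunov function, the squared norm of the coordinates.

Gradient methods for least-squares problems can also be studied by following the distance to the solution.
This is the classical approach to the nonlinear Landweber iteration \citep{hanke1995} and to its continuous-time version \citep{tautenhahn1994}.
The distance decreases along the flow when the residual is positively correlated with its linear prediction, a hypothesis known as the weak tangential cone condition; see \citet[Section~2.1]{kindermann2016}.
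A related radial monotonicity property was used by \citet{vural2013} for the registration of translated images.
We borrow this idea, but use none of the results of these papers.

The present paper applies the idea to the matrix $E-I_3$, where $E$ is the group error.
The correction is the integral of an intensity residual multiplied by an image gradient.
Since the residual vanishes at $E=I_3$, the gradient factor only has to be \emph{continuous} in $E$, and there is no need to differentiate it.
The contributions are:
\begin{enumerate}
\item We prove Theorem~1 of \citet{bouazza2026} from a first-order chain rule and one inner-product formula. A single estimate on the nonlinear system replaces the Hessian computation, the sub-level set argument, LaSalle's principle and the passage to a linearised system.
\item Under the same non-degeneracy condition, the proof covers images in $W^{1,2}(\Sph)$, and shows that the Frobenius error $|E-I_3|$ decreases monotonically near the identity.
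\item We show that stability persists when the warped image and its gradient are set to zero outside the overlap with the reference patch, and that the dissipation identity need not.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and proves the chain rule.
Section~\ref{sec:problem} recalls the observer and its hypotheses.
Section~\ref{sec:stability} contains the proof of the theorem, followed by the zero-padded case, and Section~\ref{sec:conclusion} concludes.

\section{Preliminary material}\label{sec:prelim}

\subsection{Notation}

Matrices in $\R^{3\times3}$ carry the inner product $\langle A,B\rangle:=\tr(A^\top B)$ and the Frobenius norm $|A|$.
The identity matrix is $I_3$.
We write $\GL(3)$ for the open set of invertible matrices, $\SL(3)$ for the matrices of determinant one, and $\gothsl(3)$ for those of trace zero.

The unit sphere $\Sph\subset\R^3$ has area element $dV_g$.
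The Hilbert space $W^{1,2}(\Sph)$ consists of the functions $f\in\Ltwo(\Sph)$ with a square-integrable weak gradient $\nabla f$.
This gradient is regarded as an $\R^3$-valued function, tangent to the sphere, so that $\nabla f(\x)^\top\x=0$.

Beyond calculus, three textbook facts are used.
First, smooth functions are dense in $\Ltwo(\Sph)$ and in $W^{1,2}(\Sph)$ \citep{hebey1996,chan2024}.
Second, if a sequence of $C^1$ maps from an open subset of $\R^n$ to a Banach space converges locally uniformly together with its derivatives, then the limit is $C^1$ and its derivative is the limit of the derivatives.
Third, a continuous vector field on an open subset of $\R^n$ has a solution through every point, and a maximal solution that stays in a compact subset exists for all $t\ge0$ (Peano).
Solutions are always taken to be maximal.

\subsection{Warping of images on the sphere}

For $E\in\GL(3)$ and $f:\Sph\to\R$, define
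\[
\rho_E(\x):=\frac{E^{-1}\x}{|E^{-1}\x|},\qquad f_E:=f\circ\rho_E .
\]
Each $\rho_E$ is a diffeomorphism of $\Sph$, and $\rho_G\circ\rho_H=\rho_{HG}$.
The next lemma is the optical flow equation of \citet{horn1981}, extended to Sobolev images by the usual density argument.

\begin{lemma}\label{lem:chain}
Let $f\in W^{1,2}(\Sph)$.
The map $E\mapsto f_E$ on $\GL(3)$ is continuous into $W^{1,2}(\Sph)$ and $C^1$ into $\Ltwo(\Sph)$.
Its derivative at $E$ in the direction $AE$ is
\begin{equation}\label{eq:chain}
\tD f_E[AE](\x)=-\nabla f_E(\x)^\top A\x,\qquad A\in\R^{3\times3}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $f$ is smooth, and extend it to $\R^3\setminus\{0\}$ so that it is constant along rays.
Then $f_E(\x)=f(E^{-1}\x)$ is smooth in $(E,\x)$.
It is also constant along rays, so its Euclidean and spherical gradients agree on $\Sph$.
Differentiating $f_{(I_3+sA)E}(\x)=f_E\big((I_3+sA)^{-1}\x\big)$ at $s=0$ gives \eqref{eq:chain}.

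In general, take smooth $f^n\to f$ in $W^{1,2}(\Sph)$.
For $E$ in a compact set, the differentials of $\rho_E$ and $\rho_E^{-1}$ are uniformly bounded.
A change of variables therefore gives a constant $c$ such that
\begin{equation}\label{eq:bounds}
\|h_E\|_{\Ltwo(\Sph)}\le c\,\|h\|_{\Ltwo(\Sph)},\qquad
\|\nabla h_E\|_{\Ltwo(\Sph)}\le c\,\|\nabla h\|_{\Ltwo(\Sph)},
\end{equation}
for $h\in\Ltwo(\Sph)$ and for smooth $h$, respectively.
Hence $f^n_E$ is Cauchy in $W^{1,2}(\Sph)$, locally uniformly in $E$, and its limit is $f_E$.
This proves continuity.
By \eqref{eq:chain} for $f^n$, the derivatives $\tD f^n_E$ also converge locally uniformly, as linear maps into $\Ltwo(\Sph)$.
The limit map is therefore $C^1$ and satisfies \eqref{eq:chain}.
\end{proof}

\section{The homography estimation problem}\label{sec:problem}

\subsection{Observer and photometric cost}

The model and the observer are those of \citet{bouazza2026}.
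The homography $H\in\SL(3)$ and its estimate $\hat H\in\SL(3)$ evolve according to
\[
\dot H=HU,\qquad \dot{\hat H}=\hat HU+\Delta\hat H,
\]
where the velocity $U(t)\in\gothsl(3)$ is known and $\Delta$ is a correction term.
The velocity cancels in the dynamics of the error $E:=\hat HH^{-1}$, which are
\begin{equation}\label{eq:error}
\dot E=\Delta E .
\end{equation}

\begin{assumption}\label{as:image}
The reference image $\Iref$ belongs to $W^{1,2}(\Sph)$, and the measured image is $I=\Iref\circ\rho_{H^{-1}}$ (brightness constancy).
\end{assumption}

This is implied by Assumptions~1 and~2 of \citet{bouazza2026}, which place all images in $W^{2,2}(\Sph)$.
Images are compared on a fixed measurable patch $\calX\subseteq\Sph$.
From now on, the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ of functions are those of $\Ltwo(\calX)$.
The warped image, the residual and the cost are
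\begin{equation}\label{eq:cost}
I^e:=I\circ\rho_{\hat H}=\Iref\circ\rho_E,\qquad r:=I^e-\Iref,\qquad \calC(E):=\tfrac12\|r\|^2 .
\end{equation}

\subsection{Non-degeneracy}

Define linear maps $J_E,J:\R^{3\times3}\to\Ltwo(\calX)$ by
\[
(J_EA)(\x):=\nabla I^e(\x)^\top A\x=\big\langle\nabla I^e(\x)\x^\top,A\big\rangle,\qquad J:=J_{I_3}.
\]
Since gradients are tangent to the sphere, $J_EI_3=0$.
By Lemma~\ref{lem:chain}, $J_E$ is continuous in $E$ for the operator norm, and $r$ is a $C^1$ function of $E$ with
\begin{equation}\label{eq:Dr}
\tD r(E)[AE]=-J_EA .
\end{equation}

\begin{assumption}\label{as:nondeg}
For every non-zero $A\in\gothsl(3)$,
\[
\|JA\|^2=\int_{\calX}\big\langle\nabla\Iref(\x)\x^\top,A\big\rangle^2\,dV_g>0 .
\]
\end{assumption}

This is the non-degeneracy hypothesis of \citet[Lemma~2 and Theorem~1]{bouazza2026}, with the quantifier on $A$ written out.
They ask for positivity of the integral over some measurable subset of $\calX$, which is equivalent because the integrand is non-negative.
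By compactness of the unit sphere of $\gothsl(3)$,
\[
\lambda:=\min\big\{\|JA\|^2 \;:\; A\in\gothsl(3),\ |A|=1\big\}>0 .
\]

\section{Stability of the gradient-based observer}\label{sec:stability}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:image} and~\ref{as:nondeg} hold.
Consider the error system \eqref{eq:error} on $\SL(3)$ with the correction
\begin{equation}\label{eq:delta}
\Delta=k_\Delta\int_{\calX}r(\x)\,\nabla I^e(\x)\,\x^\top dV_g,\qquad k_\Delta>0 .
\end{equation}
\begin{enumerate}
\item[(i)] Along every solution, the cost \eqref{eq:cost} satisfies $\dot\calC=-|\Delta|^2/k_\Delta$.
\item[(ii)] The equilibrium $E=I_3$ is locally exponentially stable.
More precisely, for each $\alpha\in(0,k_\Delta\lambda)$ there is a $\delta>0$ such that every solution with $|E(0)-I_3|<\delta$ exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:decay}
|E(t)-I_3|\le e^{-\alpha t}\,|E(0)-I_3| .
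\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The definition \eqref{eq:delta} says that
\begin{equation}\label{eq:key}
\langle\Delta,A\rangle=k_\Delta\langle r,J_EA\rangle\qquad\text{for all }A\in\R^{3\times3}.
\end{equation}
In particular $\Delta$ is a continuous function of $E\in\GL(3)$, so solutions exist.
Taking $A=I_3$ gives $\tr\Delta=0$, so they remain in $\SL(3)$.

(i) Take $A=\Delta$. By \eqref{eq:error} and \eqref{eq:Dr},
\[
\dot\calC=\langle r,\dot r\rangle=-\langle r,J_E\Delta\rangle=-|\Delta|^2/k_\Delta .
\]

(ii) Put $Z:=E-I_3$ and take $A=ZE^\top$. Then
\begin{equation}\label{eq:Vdot}
\frac12\ddt|Z|^2=\langle\Delta E,Z\rangle=\langle\Delta,ZE^\top\rangle=k_\Delta\big\langle r,\,J_E(ZE^\top)\big\rangle .
\end{equation}
The two factors on the right are opposite to first order.
Indeed, as $E\to I_3$,
\begin{equation}\label{eq:factors}
r=-JZ+o(|Z|),\qquad J_E(ZE^\top)=JZ+o(|Z|)\qquad\text{in }\Ltwo(\calX).
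\end{equation}
The first relation is \eqref{eq:Dr} at $I_3$, where $r=0$.
The second holds because $J_E\to J$ and $ZE^\top=Z+ZZ^\top$.

Next, $1=\det(I_3+Z)=1+\tr Z+O(|Z|^2)$.
Hence $Z$ differs from its trace-free part by $O(|Z|^2)$, and $\|JZ\|^2\ge\lambda|Z|^2+o(|Z|^2)$.
Substituting \eqref{eq:factors} into \eqref{eq:Vdot} gives
\[
\frac12\ddt|Z|^2=-k_\Delta\|JZ\|^2+o(|Z|^2)\le-k_\Delta\lambda|Z|^2+o(|Z|^2).
\]
All remainders are functions of $E$ alone.
There is therefore a $\delta>0$ such that $\ddt|Z|^2\le-2\alpha|Z|^2$ on the compact set $\{E\in\SL(3):|Z|\le\delta\}$.
A solution with $|Z(0)|<\delta$ cannot leave this set, so it exists for all $t\ge0$, and integrating the inequality gives \eqref{eq:decay}.
\end{proof}

The proof of the theorem is now complete.
The next two remarks relate it to the setting and to the region of attraction considered by \citet{bouazza2026}.

\begin{remark}
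Theorem~\ref{thm:main} applies to every solution, so uniqueness was not needed.
It does hold when $\Iref\in W^{2,2}(\Sph)$.
One has
\[
\nabla I^e(\x)=|E^{-1}\x|^{-1}E^{-\top}(\nabla\Iref)(\rho_E(\x)),
\]
and Lemma~\ref{lem:chain}, applied to the three components of $\nabla\Iref$, shows that $E\mapsto\nabla I^e$ is $C^1$ into $\Ltwo$.
The vector field $\Delta E$ is then $C^1$.
\end{remark}

\begin{remark}
Let $\mathfrak B$ be a compact connected component of a sub-level set of $\calC$ in $\SL(3)$, on which $\Delta$ vanishes only at $I_3$.
By (i), a solution starting in $\mathfrak B$ stays there.
On the compact set $\{E\in\mathfrak B:|E-I_3|\ge\delta\}$, the norm $|\Delta|$ has a positive lower bound.
Since $\calC\ge0$, (i) forces the solution to reach $|E-I_3|<\delta$ in finite time, after which (ii) applies.
Thus the region of attraction provided by LaSalle's principle is recovered as well.
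\end{remark}

\subsection{Zero-padded extension of the gradient observer}

If the reference image is available only on $\calX$, then $I^e$ can be compared with it only on the overlap $\calX^e:=\calX\cap\rho_E^{-1}(\calX)$.
\citet[Remark~2]{bouazza2026} extend the warped image by zero on $\calX\setminus\calX^e$.
The result is $m_EI^e$, where $m_E:=\mathbf 1_{\calX}\circ\rho_E$.
This function may have a jump, and so need not have a weak gradient in $\Ltwo$.
We therefore extend the gradient by zero too, which turns \eqref{eq:delta} into
\begin{equation}\label{eq:delta0}
\Delta_0=k_\Delta\int_{\calX^e}r(\x)\,\nabla I^e(\x)\,\x^\top dV_g .
\end{equation}
The proof of (ii) did not use the cost, and it carries over to this correction.

\begin{proposition}\label{prop:padded}
Under Assumptions~\ref{as:image} and~\ref{as:nondeg}, statement (ii) of Theorem~\ref{thm:main} holds for the system $\dot E=\Delta_0E$ on $\SL(3)$.
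\end{proposition}

\begin{proof}
Formula \eqref{eq:key} holds for $\Delta_0$ with $m_EJ_E$ in place of $J_E$, and with the same $r$.
Apart from (i), the proof of Theorem~\ref{thm:main} used three properties of the operator in \eqref{eq:key}: it annihilates $I_3$, it equals $J$ at $E=I_3$, and it is continuous in $E$.
The first two are clear for $m_EJ_E$.
For the third, the first bound in \eqref{eq:bounds} and the density of smooth functions show that $E\mapsto m_E$ is continuous into $\Ltwo(\Sph)$.
So $\|(m_F-m_E)g\|\to0$ as $F\to E$ for bounded $g$, and hence for all $g\in\Ltwo(\calX)$, because $|m_F-m_E|\le1$.
For each $A$ in the finite-dimensional space $\R^{3\times3}$, it follows that
\[
\|m_FJ_FA-m_EJ_EA\|\le\|J_FA-J_EA\|+\|(m_F-m_E)J_EA\|\to0 . \qedhere
\]
\end{proof}

\begin{remark}
Statement (i) concerns the cost \eqref{eq:cost}.
It is false in general for the padded cost $\calC_0(E):=\frac12\|m_EI^e-\Iref\|^2$ and the correction \eqref{eq:delta0}.
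To see this, let $\calX$ be an open hemisphere and let $\Iref=\frac12+x_1x_2x_3$, which takes values in $[\frac14,\frac34]$.
Then
\[
(JA)(\x)=(x_2x_3,\;x_1x_3,\;x_1x_2)\,A\x-3x_1x_2x_3\,\x^\top A\x .
\]
If this vanishes on $\calX$ for some $A\in\gothsl(3)$, it vanishes on $\Sph$ by analyticity.
Restricting to the circles $x_i=0$ shows that $A$ is diagonal.
The first term is then $x_1x_2x_3\tr A=0$, and the second forces $A=0$.
So Assumption~\ref{as:nondeg} holds.

Let $E(0)$ be a rotation by a small angle $\theta>0$ about a diameter of the boundary circle of $\calX$.
Then $\calX\setminus\calX^e$ is a lune of area $2\theta$, so $\calC_0(E(0))\ge\theta/16$.
By Proposition~\ref{prop:padded} and the continuity of $\calC_0$, we have $\calC_0(E(t))\to0$.
However, $|\Delta_0|=O(|E-I_3|)$, so \eqref{eq:decay} gives $\int_0^\infty|\Delta_0|^2dt=O(\theta^2)$.
For small $\theta$, this is incompatible with $\dot\calC_0=-|\Delta_0|^2/k_\Delta$.
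\end{remark}

\section{Conclusions}\label{sec:conclusion}

This paper derived the stability theorem of \citet{bouazza2026} from the formula \eqref{eq:key}.
Pairing the correction with itself gives the dissipation identity, and pairing it with $(E-I_3)E^\top$ gives local exponential decay of the Frobenius error.
The argument assumes exact measurements and a non-degenerate reference image in $W^{1,2}(\Sph)$.
Its stability part does not rely on the decrease of the cost, and for that reason it also covers the zero-padded correction.
As in the original theorem, the conclusion is local, and no explicit value of the radius $\delta$ is given.

\begin{thebibliography}{99}

\bibitem[Bouazza et~al.(2023)]{bouazza2023}
T.~Bouazza, P.~van Goor, R.~Mahony, and T.~Hamel.
Nonlinear constructive observer design for direct homography estimation.
\emph{IFAC-PapersOnLine}, 56(2):1655--1660, 2023.

\bibitem[Bouazza et~al.(2026)]{bouazza2026}
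T.~Bouazza, P.~van Goor, R.~Mahony, and T.~Hamel.
Equivariant observer design on $\SL(3)$ for image intensity-based homography estimation.
arXiv:2605.10520, 2026.

\bibitem[Chan and Czubak(2024)]{chan2024}
C.~H. Chan and M.~Czubak.
The Meyers--Serrin theorem on Riemannian manifolds: a survey.
arXiv:2405.13322, 2024.

\bibitem[Hamel et~al.(2011)]{hamel2011}
T.~Hamel, R.~Mahony, J.~Trumpf, P.~Morin, and M.-D. Hua.
Homography estimation on the special linear group based on direct point correspondence.
In \emph{50th IEEE Conference on Decision and Control and European Control Conference}, pages 7902--7908, 2011.

\bibitem[Hanke et~al.(1995)]{hanke1995}
M.~Hanke, A.~Neubauer, and O.~Scherzer.
A convergence analysis of the Landweber iteration for nonlinear ill-posed problems.
\emph{Numerische Mathematik}, 72:21--37, 1995.

\bibitem[Hebey(1996)]{hebey1996}
E.~Hebey.
\emph{Sobolev Spaces on Riemannian Manifolds}.
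Lecture Notes in Mathematics 1635. Springer, 1996.

\bibitem[Horn and Schunck(1981)]{horn1981}
B.~K.~P. Horn and B.~G. Schunck.
Determining optical flow.
\emph{Artificial Intelligence}, 17:185--203, 1981.

\bibitem[Hua et~al.(2019)]{hua2019}
M.-D. Hua, J.~Trumpf, T.~Hamel, R.~Mahony, and P.~Morin.
Feature-based recursive observer design for homography estimation and its application to image stabilization.
\emph{Asian Journal of Control}, 21(4):1443--1458, 2019.

\bibitem[Kindermann(2016)]{kindermann2016}
S.~Kindermann.
Convergence of the gradient method for ill-posed problems.
arXiv:1606.00274, 2016.

\bibitem[Lageman et~al.(2010)]{lageman2010}
C.~Lageman, J.~Trumpf, and R.~Mahony.
Gradient-like observers for invariant dynamics on a Lie group.
\emph{IEEE Transactions on Automatic Control}, 55(2):367--377, 2010. arXiv:0805.0828.

\bibitem[Lucas and Kanade(1981)]{lucas1981}
B.~D. Lucas and T.~Kanade.
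An iterative image registration technique with an application to stereo vision.
In \emph{7th International Joint Conference on Artificial Intelligence}, pages 674--679, 1981.

\bibitem[Mahony et~al.(2012)]{mahony2012}
R.~Mahony, T.~Hamel, P.~Morin, and E.~Malis.
Nonlinear complementary filters on the special linear group.
\emph{International Journal of Control}, 85(10):1557--1573, 2012.

\bibitem[Tautenhahn(1994)]{tautenhahn1994}
U.~Tautenhahn.
On the asymptotical regularization of nonlinear ill-posed problems.
\emph{Inverse Problems}, 10:1405--1418, 1994.

\bibitem[Vural and Frossard(2013)]{vural2013}
E.~Vural and P.~Frossard.
Analysis of descent-based image registration.
arXiv:1302.3785, 2013.

\end{thebibliography}

\end{document}
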